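# An Exact Stability Threshold for the Munchausen Q-learning Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convergence of Munchausen Q-learning, which adds a scaled log-policy term with coefficient $\alpha$ to the reward of soft Q-learning. The known guarantees for this rule concern schemes that update all state-action pairs together. In this work, we show that the incremental algorithm can fail to converge, even with a lookup table and deterministic transitions. We identify its update as a successive over-relaxation with factor $1/(1-\alpha)$, and find in closed form the largest discount factor $\gamma^*(\alpha)$ up to which the solution is stable for every Markov decision process and behavior policy. There is no restriction for $\alpha\le 1/2$, whereas $\gamma^*(0.9)\approx0.903$. Above the threshold, we construct problems on which, from almost every initial table, the iterates almost surely have no limit. The failure also occurs with on-policy data, and with $\epsilon$-greedy exploration at the published parameter values. Finally, we prove that the iterates are always bounded, and that a count-based change of step-size restores almost sure convergence for all $\alpha,\gamma<1$.

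## I. Introduction

In Q-learning, an agent observes one transition at a time and moves one entry of its table towards a bootstrapped target. Munchausen reinforcement learning [1] starts from the entropy-regularized target and adds $\alpha\tau\log\pi(a|s)$ to it, where $\pi$ is the current softmax policy at temperature $\tau$. With $\alpha=0.9$, $\tau=0.03$ and discount factor $\gamma=0.99$, this change considerably improves deep Q-learning on Atari games.

When all entries are updated together, the rule is equivalent to value iteration with a Kullback–Leibler (KL) penalty between successive policies, and it converges [1]. However, an agent that follows a trajectory updates some actions more often than others. For ordinary and soft Q-learning this is harmless, because their operators are max-norm contractions [3], [4]. The Munchausen operator is not a contraction in general. To our knowledge, neither a convergence proof nor a counterexample has been given for the incremental algorithm, even in the tabular case.

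In this work, we answer the question in the negative. Our starting point is the generalized minimax Q-learning of Diddigi, Kamanchi and Bhatnagar [2]. They over-relax the Q-Bellman operator by a factor $w$, and cancel the resulting negative weight on the current state against its self-loop probability. We observe that the Munchausen update is the same relaxation, with $w=1/(1-\alpha)$, applied whether or not there is a self-loop to cancel. We then determine exactly how much uncancelled weight asynchronous updates can tolerate.

Advantage learning, the zero-temperature form of the rule, is proposed in [5]. In [6], its exact iteration is shown to preserve optimality. Softmax versions are studied in [7] and [8], and error propagation bounds are derived in [8] and [9]. In [10], the KL-regularized scheme is shown to be nearly minimax optimal, for small target errors, when a generative model samples every pair in every round. Successive relaxation is applied to Markov decision processes (MDPs) in [11] and to Q-learning in [12], under the same self-loop condition as in [2].

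We now mention some related phenomena. In [13], the Boltzmann-weighted backup is shown to admit several fixed points. The operator studied here has only one. The dependence of average-reward algorithms on count-based step-sizes is examined in [14] and [15].

The contributions of the paper are as follows:

- We prove that the solution is stable for every MDP and behavior policy if and only if $\gamma\le\gamma^*(\alpha)$, with $\gamma^*$ given in (6).
- We prove that, if the update rates of actions within a state differ by a factor of at most $\kappa$, stability holds for all MDPs and discount factors if and only if $(2\alpha-1)\kappa\le1$.
- Beyond either boundary, we give deterministic two-action MDPs on which the algorithm almost surely has no limit.
- We obtain the exact threshold in the presence of self-loops. The stable range of $w$ is at least twice the contraction range of [2].
- Finally, we give step-sizes under which the algorithm converges almost surely from every initial table.

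The ODE method that we use is standard [16]. So is the principle that iterates avoid unstable equilibria [17], [18]. The potential in Section VI is adapted from the occupancy-weighted KL divergence used for policy mirror descent [19]. Our contribution lies in the spectral bounds, the matching constructions and their consequences for the algorithm.

## II. Background and Preliminaries

We consider a finite MDP $(S,A,p,r,\gamma)$ with rewards $r(s,a)$ and $0\le\gamma<1$. We write $(PV)(s,a)=\sum_{s'}p(s'|s,a)V(s')$, and $\|\cdot\|$ denotes the max-norm. Fix $\tau>0$ and $0<\alpha<1$. For a table $Q$, let
$$V_Q(s)=\tau\log\sum_a e^{Q(s,a)/\tau},\qquad \pi_Q(a|s)=e^{(Q(s,a)-V_Q(s))/\tau}.$$
The Munchausen operator is
$$(MQ)(s,a)=r(s,a)+\alpha\tau\log\pi_Q(a|s)+\gamma(PV_Q)(s,a).\tag{1}$$

The relaxed operator of [2], with $V_Q$ in place of the value of a matrix game, is
$$(H_wQ)(s,a)=w\big(r(s,a)+\gamma(PV_Q)(s,a)\big)+(1-w)V_Q(s).$$
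Since $\tau\log\pi_Q=Q-V_Q$, we have
$$MQ-Q=\frac1w\,(H_wQ-Q),\qquad w=\frac1{1-\alpha}.\tag{2}$$
Thus the two incremental algorithms differ only by a constant factor in the step-size. The corresponding two forms of advantage learning appear in [6].

By (2), $Q$ is a fixed point of $M$ exactly when $Q-V=w(r+\gamma PV-V)$ with $V=V_Q$. For a table of this form, the requirement $V=V_Q$ reads
$$V(s)=\frac\tau w\log\sum_a\exp\Big(\frac w\tau\big(r+\gamma PV\big)(s,a)\Big).$$
The right side is a $\gamma$-contraction in $V$. Hence $M$ has a unique fixed point $Q^*$. We denote its value by $V^*$ and its policy by $\pi^*$. All entries of $\pi^*$ are positive.

## III. The Algorithm

A single iteration is described below. We write $V_n$ and $\pi_n$ for $V_{Q_n}$ and $\pi_{Q_n}$.

> **Algorithm 1: Tabular Munchausen Q-learning**
>
> **Input:** table $Q_n$, transition $(s_n,a_n,s_{n+1})$, step-size $\eta_n\in(0,1)$.
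>
> 1. $T_n=r(s_n,a_n)+\alpha\tau\log\pi_n(a_n|s_n)+\gamma V_n(s_{n+1})$.
> 2. $Q_{n+1}(s_n,a_n)=(1-\eta_n)Q_n(s_n,a_n)+\eta_nT_n$.
> 3. Leave the other entries unchanged and **return** $Q_{n+1}$.

The following assumptions are in force, except where we consider $\epsilon$-greedy exploration.

**Assumption 1.** The trajectory is generated, independently of $Q_0$, by a fixed policy $b$ with $b(a|s)>0$. The state chain is irreducible. We let $\mu(s,a)$ denote the stationary frequency of $(s,a)$.

**Assumption 2.** The step-size $\eta_n$ is a function of $(s_0,a_0,\dots,s_n,a_n)$. There are a positive function $g$ and a deterministic non-increasing sequence $t_n$ such that
$$\sum_nt_n=\infty,\qquad\sum_nt_n^2<\infty,\qquad \eta_n/t_n-g(s_n,a_n)\to0\ \text{ almost surely}.$$

We define the *rates* and their *imbalance* by
$$d(s,a)=\mu(s,a)g(s,a),\qquad \kappa=\max_{s,a,a'}\frac{d(s,a)}{d(s,a')}.$$

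**Remark 1.** *Common* step-sizes $\eta_n=t_n$ give $d=\mu$. Let $N_n(s,a)$ count the visits to $(s,a)$ up to and including time $n$. The *polynomial* step-sizes $\eta_n=(1+N_n(s_n,a_n))^{-\omega}$, with $\frac12<\omega\le1$, give $d=\mu^{1-\omega}$. For $\alpha=0$, all these choices lead to almost sure convergence [3].

## IV. Convergence Analysis

Let $x=Q-Q^*$ and $v=V_Q-V^*$. Then
$$v(s)=\tau\log\sum_a\pi^*(a|s)e^{x(s,a)/\tau},\tag{3}$$
and the mean ODE of Algorithm 1 is
$$\dot x(s,a)=d(s,a)\big[\gamma(Pv)(s,a)-\alpha v(s)-(1-\alpha)x(s,a)\big].\tag{4}$$
Its Jacobian $G$ at $x=0$ is obtained by replacing (3) with
$$v(s)=\sum_a\pi^*(a|s)x(s,a).\tag{5}$$
We call $G$ *stable* if all its eigenvalues have negative real part, and *unstable* if some eigenvalue has positive real part.

For $\alpha\le\frac12$, put $\gamma^*(\alpha)=1$. For $\alpha>\frac12$, put
$$\gamma^*(\alpha)=\frac{1+y-y^2}{\sqrt{2-y^2}},\qquad\text{where } y\in(0,1)\text{ solves } y^2=(1-\alpha)(1+y).\tag{6}$$
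We first derive the inequality from which this number arises. Below, $\mathrm i$ is the imaginary unit.

**Lemma 1.** Let $c$ be a random variable with finitely many values, each of the form $1/(1+z)$ with $\operatorname{Re}z\ge0$ and $\operatorname{Im}z\ge0$. Then
$$R:=\frac{|1-\alpha+\alpha\,\mathbb Ec|}{\mathbb E|c|}\ \ge\ \gamma^*(\alpha).$$
For $\alpha>\frac12$, let $c_*=y\,e^{-\mathrm i\arccos y}$. Equality implies $c\in\{1,c_*\}$ almost surely. Equality is attained when $c=c_*$ with probability $(1-y)/\alpha\in(0,1)$ and $c=1$ otherwise.

*Proof.* Put $k=(1-\alpha)/\alpha$ and
$$f(u)=\Big(1-\frac ku\Big)\sqrt{\frac{1-u}{1+u}},\qquad \beta=\max_{0<u\le1}f(u).$$
If $\alpha\le\frac12$, then $k\ge1$ and $\beta=0$. Otherwise $f$ is positive exactly on $(k,1)$. On that interval,
$$(\log f)'(u)=\frac k{u(u-k)}-\frac1{1-u^2}$$
vanishes only at $u=y$, so $y$ is the unique maximizer. Substituting $\alpha=(1+y-y^2)/(1+y)$ gives
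$$\beta^2=\frac{(1-y)^3(1+y)}{(1+y-y^2)^2}.$$
The numerator and denominator here sum to $2-y^2$. Hence $\gamma^*(\alpha)=(1+\beta^2)^{-1/2}$ in both cases.

Write $c=|c|e^{-\mathrm i\theta}$ and $u=\cos\theta$. Then $0\le\theta<\pi/2$, and $\operatorname{Re}(1/c)\ge1$ gives $|c|\le u$. Therefore
$$\begin{aligned}\operatorname{Re}\big[(1+\mathrm i\beta)(1-\alpha+\alpha c)\big]&=1-\alpha+\alpha|c|\big(u+\beta\sqrt{1-u^2}\big)\\&\ge|c|\Big(\frac{1-\alpha}u+\alpha u+\alpha\beta\sqrt{1-u^2}\Big)\\&=|c|\Big(1+\alpha\sqrt{1-u^2}\,\big(\beta-f(u)\big)\Big)\ \ge\ |c|.\end{aligned}$$
Taking expectations proves the inequality. For $\alpha>\frac12$, equality requires $|c|=u$ and $u\in\{1,y\}$, that is, $c\in\{1,c_*\}$.

Finally, $(1-y)/\alpha=(1-y^2)/(1+y-y^2)$ lies in $(0,1)$. For the stated distribution,
$$1-\alpha+\alpha\,\mathbb Ec=y\big(1+y-y^2-\mathrm i(1-y)\sqrt{1-y^2}\big),\qquad \mathbb E|c|=\frac{y(2-y^2)}{1+y-y^2}.$$
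The first number has modulus $y\sqrt{2-y^2}$, so $R=\gamma^*(\alpha)$. ∎

**Lemma 2.** The matrix $G$ is stable if (a) $\gamma\le\gamma^*(\alpha)$, or (b) $(2\alpha-1)\kappa\le1$.

*Proof.* Suppose that $Gx=\lambda x$ with $x\ne0$ and $\operatorname{Re}\lambda\ge0$. After conjugating, we may assume $\operatorname{Im}\lambda\ge0$. With $v$ as in (5), the eigenvalue equation is
$$(1-\alpha)x(s,a)=c(s,a)\big[\gamma(Pv)(s,a)-\alpha v(s)\big],\qquad c(s,a)=\frac1{1+w\lambda/d(s,a)}.\tag{7}$$
In particular, $v\neq0$. Fix a state $s$ at which $|v(s)|$ is largest, and let $\mathbb E$ average over $a\sim\pi^*(\cdot|s)$.

(a) Averaging (7) gives
$$(1-\alpha+\alpha\,\mathbb Ec)\,v(s)=\gamma\,\mathbb E[c\,Pv].$$
Hence $R\le\gamma$. By Lemma 1, this is possible only if $\alpha>\frac12$ and $R=\gamma=\gamma^*(\alpha)$, in which case $c\in\{1,c_*\}$. Now $c(s,a)=1$ holds exactly when $\lambda=0$, regardless of $a$. So $c$ is constant. But then $R=|\alpha+(1-\alpha)/c|\ge1>\gamma$, a contradiction.

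(b) At the state $s$, put $h=1/d$, $h_0=\min_ah$, $\xi=x-v(s)$ and $u=\gamma Pv$. The eigenvalue equation reads
$$u=\lambda hx+v(s)+(1-\alpha)\xi.$$
We have $v(s)+(1-\alpha)\xi=x-\alpha\xi$, $\mathbb E\xi=0$ and $\mathbb E[x\bar\xi]=\mathbb E|\xi|^2$. Expanding the square therefore gives
$$\begin{aligned}\mathbb E|u|^2=|v(s)|^2&+\mathbb E\Big[h^2|\lambda x|^2+(1-\alpha)^2|\xi|^2-2(\alpha h-h_0)\operatorname{Re}(\lambda x\bar\xi)\Big]\\&+2\operatorname{Re}\lambda\,\Big(\mathbb E[h|x|^2]-h_0\,\mathbb E|\xi|^2\Big).\end{aligned}$$
The hypothesis gives $(2\alpha-1)h\le h_0\le h$, which is the same as $|\alpha h-h_0|\le(1-\alpha)h$. So the expression in square brackets is non-negative. The last term is non-negative because $\mathbb E|\xi|^2\le\mathbb E|x|^2$. Thus $\mathbb E|u|^2\ge|v(s)|^2$, which contradicts $|u|\le\gamma|v(s)|$. ∎

We next show that neither condition can be weakened. A *ring* is an MDP with states $\mathbb Z_N$ and two actions. Action $a$ moves $s$ to $s+k_a$, where $k_1$ is coprime to $N$. It pays $(1-\alpha)\tau\log q_a$, where $q=(q_1,q_2)$ is a positive probability vector. From (1),
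$$Q^*(s,a)=\tau\log q_a,\qquad V^*=0,\qquad\pi^*(a|s)=q_a.$$
A state-independent behavior policy has the uniform stationary state distribution. Hence any ratio $d_1/d_2$ of state-independent rates can be realized, both by common step-sizes and by polynomial step-sizes with $\omega<1$. Multiplying all rates by a positive constant does not affect stability.

**Lemma 3.**

(a) If $\gamma>\gamma^*(\alpha)$, there are a ring and rates $(d_1,d_2)$ for which $G$ is unstable.

(b) If $(2\alpha-1)\kappa>1$, then for every $\gamma$ sufficiently close to one there is such a ring with $q_1/q_2=d_1/d_2=\kappa$.

*Proof.* For given $q$ and $d$, let $R(\lambda)$ be the ratio in Lemma 1 when $c$ equals $c_a=1/(1+w\lambda/d_a)$ with probability $q_a$. We claim that it suffices to find a purely imaginary $\lambda_0$ with $R(\lambda_0)<\gamma$.

Indeed, $R(\lambda_0+t)\to\infty$ as $t\to+\infty$. So $R(\lambda)=\gamma$ for some $\lambda$ with positive real part. Choose unit complex numbers $z_a$ such that each $c_az_a$ has the argument of $1-\alpha+\alpha\mathbb Ec$. Then
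$$1-\alpha+\alpha\,\mathbb Ec=\gamma\,\mathbb E[cz].$$
The vector $x_a=wc_a(\gamma z_a-\alpha)$ therefore satisfies $\mathbb Ex=1$. It is an eigenvector, with eigenvalue $\lambda$, of the $2\times2$ matrix
$$K(z)_{aa'}=d_a\big[(\gamma z_a-\alpha)q_{a'}-(1-\alpha)\mathbf 1\{a=a'\}\big].\tag{8}$$

Take a large prime $N$ and put $\zeta=e^{2\pi\mathrm i/N}$. Approximate $z_a$ by $\zeta^{k_a}$ with $k_a\not\equiv0$. By continuity, $K(\zeta^{k_1},\zeta^{k_2})$ has an eigenvalue with positive real part. If $x'$ is its eigenvector, then $(s,a)\mapsto\zeta^sx'_a$ is an eigenvector of $G$ on the ring, with the same eigenvalue. This proves the claim.

(a) Take $q_2=(1-y)/\alpha$, $\lambda_0=\mathrm i$ and $d_2=w/\tan(\arccos y)$, so that $c_2=c_*$. As $d_1\to\infty$, we have $c_1\to1$, and Lemma 1 gives $R(\lambda_0)\to\gamma^*(\alpha)<\gamma$.

(b) Take $q=(\kappa,1)/(1+\kappa)$, $h=1/d=(1,\kappa)$ and $\lambda_0=\mathrm i\sigma/w$. Then $c=1/(1+\mathrm i\sigma h)$, $\mathbb Eh=2\kappa/(1+\kappa)$ and $\mathbb Eh^2=\kappa$. As $\sigma\to0$,
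$$\begin{aligned}R(\lambda_0)^2&=1+\sigma^2\big[\alpha^2(\mathbb Eh)^2-(2\alpha-1)\mathbb Eh^2\big]+O(\sigma^4)\\&=1-\sigma^2\,\frac{\kappa\big((2\alpha-1)\kappa-1\big)(\kappa-2\alpha+1)}{(1+\kappa)^2}+O(\sigma^4).\end{aligned}$$
So $R(\lambda_0)<1$ for some small $\sigma>0$, and every $\gamma\in(R(\lambda_0),1)$ works. ∎

We now pass from $G$ to the algorithm. Let $e_n=(s_n,a_n,s_{n+1})$ and $t_{n,l}=\sum_{k=n}^{l-1}t_k$. For $e=(s,a,s')$, let $\nu_e=d(s,a)p(s'|s,a)$. We call a sample path *regular* if, for every $T>0$,
$$\delta_n:=\max_e\ \max_{l:\,t_{n,l}\le T}\Big|\sum_{k=n}^{l-1}\big(\eta_k\mathbf 1\{e_k=e\}-t_k\nu_e\big)\Big|\longrightarrow0.$$
The next lemma is the usual ODE approximation, in a form that is uniform over starting points.

**Lemma 4.** Almost every path is regular. Fix a regular path, a time $T$ and globally Lipschitz maps $F_e$. Let $X_{k+1}=X_k+\eta_kF_{e_k}(X_k)$, and let $\Phi$ be the flow of $\bar F=\sum_e\nu_eF_e$. There is a sequence $\varepsilon_n\to0$, independent of $X_n$, such that
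$$\|X_l-\Phi_{t_{n,l}}(X_n)\|\le\varepsilon_n(1+\|X_n\|)\qquad\text{whenever } t_{n,l}\le T.$$

*Proof.* The transitions of positive probability form a finite irreducible chain. By its Poisson equation,
$$\mathbf 1\{e_k=e\}-\mu(s,a)p(s'|s,a)$$
is a bounded martingale difference plus a term $\psi(e_k)-\psi(e_{k+1})$. Its sum with weights $t_k$ converges almost surely, since $t_k$ is square summable and monotone. Replacing $t_kg(s_k,a_k)$ by $\eta_k$ changes a window sum by $o(1)$. This proves regularity.

On a regular path, $\sum_{k=n}^{l-1}\eta_k\le T\sum_e\nu_e+o(1)$. Hence, within a window,
$$\|X_k\|\le C(1+\|X_n\|),\qquad\|X_{k+1}-X_k\|\le C\eta_k(1+\|X_n\|).$$
Summation by parts, applied for each $e$, now gives
$$\Big\|\sum_{k=n}^{l-1}\big(\eta_kF_{e_k}(X_k)-t_k\bar F(X_k)\big)\Big\|\le C'\delta_n(1+\|X_n\|).$$
So $X_k$ is an Euler scheme for $\bar F$, with steps at most $t_n$, up to this accumulated error. Gronwall's inequality gives the result with $\varepsilon_n=O(\delta_n+t_n)$. ∎

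**Lemma 5.** There is a radius $\rho>0$, independent of the path, such that the following hold on every regular path.

(a) If $G$ is stable, every run with $\|Q_n-Q^*\|\le\rho$ at a sufficiently late time converges to $Q^*$. The initial tables that lead to convergence contain a non-empty open set.

(b) If $G$ is unstable, the initial tables with $\limsup_n\|Q_n-Q^*\|<\rho$ form a Lebesgue null set.

*Proof.* The target $T_n$ is Lipschitz in $Q_n$ and non-decreasing in the entry $Q_n(s_n,a_n)$. So an iteration changes one entry, and the new entry has slope at least $1-\eta_n>0$ in the old one. On a fixed path, $Q_0\mapsto Q_n$ is therefore a bi-Lipschitz bijection.

(a) The ODE (4) is locally exponentially stable. Choose $\rho,C,T$ such that, for $\|x\|\le\rho$, we have $\|\Phi_t(x)\|\le C\|x\|$ for all $t\ge0$ and $\|\Phi_t(x)\|\le\frac12\|x\|$ for $t\ge T$.

Starting at a late time $n_0$, choose times $n_j$ with $t_{n_j,n_{j+1}}\in[T,T+1]$. If $\|x_{n_j}\|\le\rho$, Lemma 4 gives
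$$\|x_{n_{j+1}}\|\le\tfrac12\|x_{n_j}\|+\varepsilon_{n_j}(1+\rho)\le\rho.$$
Hence $x_{n_j}\to0$, and Lemma 4 also controls the times in between. The preimage of the open $\rho$-ball around $Q^*$ under $Q_0\mapsto Q_{n_0}$ is non-empty and open.

(b) Split the space of tables as $E^+\oplus E^-$. These are the real invariant subspaces of $G$ for the eigenvalues with positive and non-positive real part, respectively. For a small $\theta>0$, there are norms on them such that
$$|e^Gx|\ge(1+4\theta)|x|\ \text{ on }E^+,\qquad |e^Gx|\le(1+\theta)|x|\ \text{ on }E^-.$$
Give the whole space the norm $\max(|x^+|,|x^-|)$. Choose times $n_j$ with $t_{n_j,n_{j+1}}\to1$.

Let $\Delta_k$ be the difference of two runs on the same path, both of which stay in the closed $\rho$-ball around $Q^*$. Let $G_e$ be the Jacobian at $Q^*$ of the update direction for the transition $e$, so that $G=\sum_e\nu_eG_e$. By smoothness,
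$$\Delta_{k+1}=\big(I+\eta_k(G_{e_k}+O(\rho))\big)\Delta_k.$$
Apply Lemma 4 to the linear maps $G_e$. Since the step-sizes in a window have bounded sum, we obtain
$$\Delta_{n_{j+1}}=(e^G+Z_j)\Delta_{n_j},\qquad |Z_j|\le C\rho+o(1),$$
where $C$ does not depend on the path. Choose $\rho$ such that $|Z_j|\le\theta$ for all large $j$. If $|\Delta^+_{n_j}|\ge|\Delta^-_{n_j}|$, then
$$|\Delta^+_{n_{j+1}}|\ge(1+3\theta)|\Delta^+_{n_j}|,\qquad|\Delta^-_{n_{j+1}}|\le(1+2\theta)|\Delta^+_{n_j}|.$$
By induction, a non-zero difference in $E^+$ grows without bound, which is impossible inside the ball.

For large $j$, consider the closed set of tables at time $n_j$ whose runs remain in the ball forever. We have shown that it meets each translate of $E^+$ in at most one point. It is null by Fubini's theorem, and so is its preimage at time zero. A union over $j$ completes the proof. ∎

We can now state the main results.

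**Theorem 1.** Suppose that $\gamma\le\gamma^*(\alpha)$ or $(2\alpha-1)\kappa\le1$. Then, on every MDP, $Q^*$ is a locally exponentially stable equilibrium of the mean ODE. There is a ball around $Q^*$ such that, almost surely, any run that visits it infinitely often converges to $Q^*$. If $Q_0$ has an everywhere positive density, then $\Pr(Q_n\to Q^*)>0$.

*Proof.* Combine Lemmas 2, 4 and 5(a). ∎

**Theorem 2.** Let $\gamma>\gamma^*(\alpha)$ and $\tau>0$. There are a deterministic two-action MDP, a behavior policy and a constant $\rho'>0$ with the following property. For every sequence of common step-sizes and almost every $Q_0$, with probability one,
$$Q_n\text{ has no limit}\qquad\text{and}\qquad\limsup_n\|\log\pi_n-\log\pi^*\|\ge\rho'.\tag{9}$$
The same holds for polynomial step-sizes with any given $\omega<1$, under a behavior policy that depends on $\omega$.

Moreover, let $(2\alpha-1)\kappa>1$, and let $\gamma$ be sufficiently close to one. Then the example with common step-sizes can be chosen to have imbalance $\kappa$ and behavior policy $b=\pi^*$.

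*Proof.* Take the ring of Lemma 3 and a behavior policy that realizes its rates. In Lemma 3(b), with common step-sizes, this policy is $q=\pi^*$. By Lemmas 4 and 5(b) and Fubini's theorem, for almost every $Q_0$,
$$\limsup_n\|Q_n-Q^*\|\ge\rho\quad\text{almost surely}.\tag{10}$$

On a regular path, the step-sizes applied to each pair have infinite sum. Suppose that $Q_n\to\bar Q$. Since transitions are deterministic, the increments at $(s,a)$ equal $\eta_n\big((M\bar Q-\bar Q)(s,a)+o(1)\big)$. This forces $M\bar Q=\bar Q$, so $\bar Q=Q^*$, contradicting (10).

For the policy, write the update of the visited pair as
$$x_{n+1}(s_n,a_n)=(1-\eta_n)x_n(s_n,a_n)+\eta_n\Big[\gamma v_n(s_{n+1})+\alpha\tau\log\frac{\pi_n(a_n|s_n)}{\pi^*(a_n|s_n)}\Big].$$
Suppose that $\|\log\pi_n-\log\pi^*\|\le\ell$ for all $n\ge n_0$. Since $\|v_n\|\le\|x_n\|$, induction gives $\|x_n\|\le\max\{\|x_{n_0}\|,\alpha\tau\ell/(1-\gamma)\}$. As each pair receives infinite total step-size,
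$$\limsup_n\|x_n\|\le\gamma\limsup_n\|x_n\|+\alpha\tau\ell.$$
By (10), $\ell\ge\rho':=(1-\gamma)\rho/(\alpha\tau)$. ∎

**Remark 2.** In terms of the relaxation factor $w=1/(1-\alpha)$, there are three cases.

- **Case I ($w\le2$):** The solution is stable for every MDP, discount factor and behavior policy.
- **Case II ($w>2$ and $\gamma\le\gamma^*(\alpha)$):** The solution is still always stable. Since $\beta<1$ in the proof of Lemma 1, this covers every $\gamma\le1/\sqrt2$.
- **Case III ($w>2$ and $\gamma>\gamma^*(\alpha)$):** On some MDPs, a run started from any distribution with a density converges with probability zero.

### A. Extension to $\epsilon$-greedy exploration

In practice, the behavior policy follows the current table. Suppose that $a_n$ is uniform with probability $\epsilon>0$, and is otherwise greedy for $Q_n$, with a fixed rule for ties. We use common step-sizes.

**Theorem 3.** Consider a ring with $q_1>q_2$ on which $G$ is unstable for the rates $(1-\epsilon/2,\epsilon/2)$. Under $\epsilon$-greedy exploration, (9) holds almost surely for almost every $Q_0$. Such a ring exists whenever $\alpha>\frac12$, $\epsilon<2-1/\alpha$ and $\gamma$ is sufficiently close to one.

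*Proof.* Decrease $\rho$ so that action 1 is greedy throughout the $\rho$-ball around $Q^*$. Draw all exploration coins and uniform actions in advance.

For each finite prefix of a trajectory, continue it with these draws, treating action 1 as greedy. This defines countably many paths, none of which depends on $Q_0$. Each eventually follows the fixed policy $(1-\epsilon/2,\epsilon/2)$, so almost surely all are regular.

An $\epsilon$-greedy run that eventually stays in the ball follows one of these paths. Its initial table therefore lies in a countable union of the null sets of Lemma 5(b). This proves (10).

In any block of $N$ steps, each pair is visited with conditional probability at least $(\epsilon/2)^N$. Since $t_n$ is monotone and not summable, the conditional Borel–Cantelli lemma for bounded non-negative variables shows that each pair receives infinite total step-size. The rest of the proof of Theorem 2 now applies.

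The last assertion is Lemma 3(b) with $\kappa=(2-\epsilon)/\epsilon$. ∎

## V. Relation between Munchausen Q-learning and Generalized Minimax Q-learning

In this section, we compare the threshold with the self-loop condition of [2]. Suppose that $p(s|s,a)\ge p_0$ for all pairs, where $0\le p_0<1$, and put
$$w^*=\frac1{1-\gamma p_0}.$$
For $w\le w^*$, the weights that $H_w$ places on $V_Q$ are non-negative and sum to $1-w(1-\gamma)$. So $H_w$ is a contraction, by the argument of [2].

For $w>w^*$, the self-loop cancels only part of the negative weight. Write $p(\cdot|s,a)=p_0\delta_s+(1-p_0)p'(\cdot|s,a)$, and define
$$\gamma'=1-w^*(1-\gamma),\qquad\alpha'=1-\frac{w^*}w.$$
Here $\gamma'$ is the discount factor of the transformed game in [2] at $w=w^*$. Direct substitution gives
$$\gamma Pv-\alpha v-(1-\alpha)x=\frac1{w^*}\big[\gamma'P'v-\alpha'v-(1-\alpha')x\big].\tag{11}$$

**Theorem 4.** The matrix $G$ is stable for all rates and all MDPs with self-loop probabilities at least $p_0$ if and only if either $w\le2w^*$, or $w>2w^*$ and $\gamma'\le\gamma^*(\alpha')$.

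*Proof.* If $w\le w^*$, then $G=w^{-1}\operatorname{diag}(d)(J-I)$, where the Jacobian $J$ of $H_w$ is non-negative with row sums below one. Gershgorin's theorem gives stability.

If $w>w^*$, then $0<\alpha'<1$. By (11), $G$ is a positive multiple of the matrix built from $(\alpha',\gamma',p',\pi^*,d)$. Since $w\le2w^*$ is equivalent to $\alpha'\le\frac12$, Lemma 2(a) gives sufficiency.

For necessity, take $p'$ and $q$ from Lemma 3(a) applied to $(\alpha',\gamma')$. Add the self-loops, and use the rewards $(1-\alpha)\tau\log q_a$. Then $\pi^*=q$, and $G$ is unstable by (11). ∎

**Remark 3.** The sufficiency proof uses only that the linearized value (5) is an average of the entries at a state. The value of a matrix game with a unique saddle point has a derivative of this form, with the product of the optimal strategies as weights [20]. Hence, on games whose solution has unique saddle points, the linearized dynamics of the asynchronous algorithm of [2] are stable throughout the range of Theorem 4.

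## VI. Balanced Munchausen Q-learning

Lemma 2(b) suggests equalizing the rates within each state. This does not require knowledge of the model or of the behavior policy. Let $N_n(s)=\sum_aN_n(s,a)$, and run Algorithm 1 with
$$\eta_n=\min\Big\{\frac12,\ t_n\frac{N_n(s_n)}{N_n(s_n,a_n)}\Big\}.\tag{12}$$
By the ergodic theorem, Assumption 2 holds with $g(s,a)=1/b(a|s)$. Therefore $\kappa=1$.

### A. Convergence Analysis

**Lemma 6.** For any positive rates, there are constants $C,c>0$ and $B_0\ge0$ such that every solution of (4) satisfies
$$\|x(t)\|\le C\big(z+\sqrt z\big),\qquad z=B_0+e^{-ct}\|x(0)\|.$$
If $\kappa=1$, we may take $B_0=0$.

*Proof.* Put $c_0=(1-\gamma)\min d$ and $B(t)=B_0+e^{-c_0t}\|x(0)\|$. We first show that $v\le B$.

If $\kappa=1$, write $d(s)$ for the rate at $s$ and $\pi$ for the current policy. Differentiating (3) gives $\dot v(s)=\sum_a\pi(a|s)\dot x(s,a)$. Also,
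$$\sum_a\pi(a|s)\big(x(s,a)-v(s)\big)=\tau\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big)\ge0.$$
Hence $\dot v(s)\le d(s)[\gamma\max v-v(s)]$, and so $v\le B$ with $B_0=0$.

For general rates, put $L=\tau\log(1/\min\pi^*)$. By (3), $x(s,a)-L\le v(s)\le\max x$. At a largest entry of $x$, we get
$$\dot x(s,a)\le d(s,a)\big[\alpha L-(1-\gamma)\max x\big].$$
So $v\le\max x\le B$ with $B_0=\alpha L/(1-\gamma)$.

Next, let $m(s)=\sum_a\pi^*(a|s)x(s,a)$. Jensen's inequality gives $m\le v$. Let $P^*$ be the state transition matrix of $\pi^*$, and put $\phi^{\mathsf T}=\mathbf 1^{\mathsf T}(I-\gamma P^*)^{-1}$, so that $\phi\ge1$. Define
$$W=\sum_{s,a}\frac{\phi(s)\pi^*(a|s)}{d(s,a)}\big(B-x(s,a)\big),\qquad Y=\sum_s\big(B-m(s)\big)\ge0.$$
There are positive constants with $C_1Y\le W\le C_2Y$. For general rates, this holds because every $B-x(s,a)$ is non-negative. For $\kappa=1$, it holds because $W=\sum_s\phi(s)(B-m(s))/d(s)$.

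Since $\dot B\le0$, (4) yields
$$\begin{aligned}\dot W&\le-\phi^{\mathsf T}\big[\gamma P^*v-v+(1-\alpha)(v-m)\big]\\&=\sum_sv(s)-(1-\alpha)\phi^{\mathsf T}(v-m)\ \le\ |S|B-(1-\alpha)Y.\end{aligned}$$
Fix $0<c<\min\{c_0,(1-\alpha)/C_2\}$. Gronwall's inequality gives $Y=O(z)$. As $m\le v\le B$, both $|v|$ and $v-m$ are $O(z)$.

Finally, put $\xi=(x-v)/\tau$. By (3),
$$\sum_a\pi^*(a|s)\big(e^{\xi(s,a)}-1-\xi(s,a)\big)=\frac{v(s)-m(s)}\tau.$$
Since $e^\xi-1-\xi\ge\frac14\min\{\xi^2,|\xi|\}$, we get $\|\xi\|=O(z+\sqrt z)$. The result follows from $x=v+\tau\xi$. ∎

**Theorem 5.** For every MDP, all $\alpha,\gamma<1$ and every $Q_0$, the iterates of Algorithm 1 are almost surely bounded. If $\kappa=1$, and in particular under (12), then $Q_n\to Q^*$ almost surely.

*Proof.* Fix a regular path. By Lemma 6, there are $T$ and $C'$ such that $\|\Phi_t(x)\|\le\frac14\|x\|+C'$ for $t\ge T$. Take consecutive windows with lengths in $[T,T+1]$. For large $j$, Lemma 4 gives
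$$\|x_{n_{j+1}}\|\le\tfrac12\|x_{n_j}\|+C'+1.$$
So the iterates are bounded at the times $n_j$, and by Lemma 4 also in between.

Now let $\kappa=1$, and fix any $T>0$. Every late time ends a window with length in $[T,T+1]$. Lemmas 4 and 6 give
$$\limsup_n\|x_n\|\le C(z+\sqrt z),\qquad z=e^{-cT}\sup_n\|x_n\|.$$
Letting $T\to\infty$ completes the proof. ∎

Thus the failure in Theorem 2 is a bounded oscillation. Together with Remark 1, Theorems 2 and 5 also settle the choice of exponent for polynomial step-sizes.

**Corollary 1.** Let $\gamma>\gamma^*(\alpha)$ and $\frac12<\omega\le1$. Algorithm 1 with polynomial step-sizes converges almost surely for every MDP, behavior policy and initial table if and only if $\omega=1$.

## VII. Example and Results

Table I lists values of the two boundaries. At $\alpha=0.9$, any imbalance above $1.25$ permits instability when the horizon is long enough.

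**Table I: Stability boundaries**

| $\alpha$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\gamma^*(\alpha)$ | 1 | 0.998 | 0.987 | 0.959 | 0.903 | 0.776 |
| Largest $\kappa$ that is stable for all $\gamma$ | $\infty$ | 5 | 2.5 | 1.67 | 1.25 | 1.02 |

We now give an explicit instance at the values $\alpha=0.9$, $\gamma=0.99$ and $\tau=0.03$ of [1], with $\epsilon=0.01$. Take the ring with $N=24$, moves $(k_1,k_2)=(-1,3)$ and $q=(\frac23,\frac13)$. The rates are proportional to $(d_1,d_2)=(199,1)$.

With $z_1=e^{-\mathrm i\pi/12}$ and $z_2=e^{\mathrm i\pi/4}$, the matrix (8) has characteristic polynomial $\lambda^2+\chi_1\lambda+\chi_0$, where
$$\begin{aligned}\chi_1&=\sum_ad_a\big[1-\alpha+q_a(\alpha-\gamma z_a)\big]\approx12.602+33.760\,\mathrm i,\\ \chi_0&=d_1d_2(1-\alpha)\Big(1-\gamma\sum_aq_az_a\Big)\approx2.570-1.244\,\mathrm i.\end{aligned}$$
Each real and imaginary part is accurate to $10^{-3}$. The roots $\lambda_1,\lambda_2$ satisfy the identity
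$$\operatorname{Re}\lambda_1\operatorname{Re}\lambda_2\,|\lambda_1+\bar\lambda_2|^2=(\operatorname{Re}\chi_1)^2\operatorname{Re}\chi_0+\operatorname{Re}\chi_1\operatorname{Im}\chi_1\operatorname{Im}\chi_0-(\operatorname{Im}\chi_0)^2.$$
The right side is less than $-120$, so one root has positive real part. By Theorem 3, from almost every initial table, $\epsilon$-greedy Munchausen Q-learning almost surely has no limit on this MDP.

In [1], the term $\tau\log\pi$ is clipped from below at $-1$. The clip is inactive near $Q^*$ in this example, and the clipped iterations are still bi-Lipschitz bijections. Hence (10) holds for the clipped algorithm as well.

## VIII. Conclusions

In this work, we treat Munchausen Q-learning as a successive over-relaxation and show that it does not inherit the convergence guarantee of Q-learning. We determine the exact discount factor and the exact imbalance of update rates at which its solution can lose stability. We also show that equalizing the rates within each state gives almost sure convergence for all parameter values.

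Two questions remain open. Inside the stable region, with unequal rates, we have proved boundedness and local attraction, but not almost sure convergence from every initial table. Also, the rewards and oscillations in our examples scale with the temperature, and we have not determined the largest loss in return that the oscillations can cause.
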